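# CONVEX MULTI-OBJECTIVE SIMULATION OPTIMIZATION WITH COMMON RANDOM NUMBERS: BUDGET BOUNDS AND MINIMAX RATES

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $d$ Lipschitz objectives in $q$ variables are expectations of bounded convex sample paths, and that an algorithm may reuse its random number seeds. We ask how many simulation replications are needed to approximate the entire efficient set so that both the false exclusion error and the false inclusion error are at most $\tau$. Fix $q$ and $d$, let $r=\min\{q,d\}-1$, and ignore logarithmic factors. We show that (i) a budget of $\tau^{-\max\{2,\,1+r/2\}}$ is sufficient on every convex body and necessary on a Euclidean ball; (ii) if the sample paths are also uniformly Lipschitz and $q\ge2$, the exponent improves to $\max\{2,\,1+r/2-r/(q-1)\}$, which is optimal on a ball when $q\ge 2d-1$, $q\le d$, or $d\le4$; and (iii) on a ball, evaluating a preset number of points with a preset common number of replications requires an exponent of at least $2+r/2$. Thus, with convex sample paths and at most three objectives, the whole efficient set can be approximated at the single-objective Monte Carlo rate in every fixed dimension. With four objectives and Lipschitz convex sample paths on a ball, this is possible if and only if $q\le7$.

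## 1 Introduction

The solution to a multi-objective simulation optimization (MOSO) problem is a set of decisions, one for each trade-off that a decision maker might prefer [Hunter et al., 2019]. Locating even one such decision to accuracy $\tau$ can require order $\tau^{-2}$ simulation replications. A basic question is how much more it costs to locate all of them.

Ondes and Hunter [2025] make this question precise through an optimality gap that charges for both false exclusion and false inclusion. For Lipschitz objectives in $q$ variables, they show that equal allocation on a space-filling design attains gap $\tau$ with a budget of roughly $\tau^{-(q+2)}$. They offer this rate as a baseline, and they close by suggesting that structure or common random numbers (CRN) may improve it. They also point to a tension between CRN, which favor running the same seeds everywhere, and differential sampling, which favors spending more at some points than at others.

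We study these questions for convex sample paths, the usual setting of stochastic programming. Let $d$ be the number of objectives and let $r=\min\{q,d\}-1$. Even without noise, order $\tau^{-r/2}$ points must be visited in the worst case, so one might expect a budget of $\tau^{-2}\times\tau^{-r/2}$. We make three contributions, each for fixed $q$ and $d$ and up to logarithmic factors. The upper bounds hold on every convex body, and the lower bounds hold on a Euclidean ball.

(i) *Bounded convex sample paths with Lipschitz means:* The minimax budget is $\tau^{-\max\{2,\,1+r/2\}}$ (Theorems 2 and 3). In particular, two or three objectives cost no more than one.

(ii) *Uniformly Lipschitz convex sample paths:* For $q\ge2$, a budget of $\tau^{-\gamma}$ suffices, where
$$\gamma=\max\Big\{2,\ 1+\frac r2-\frac{r}{q-1}\Big\}.$$
This exponent is optimal if $q\ge2d-1$, $q\le d$, or $d\le4$. It equals $2$ if $d\le3$, if $q\le5$, or if $d=4$ and $q\le7$. For every other pair except possibly $(d,q)=(5,6)$ and $(5,7)$, no algorithm attains the exponent $2$ (Corollary 1). We do not determine the optimal exponent when $5\le d<q<2d-1$.

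(iii) *Equal allocation:* In both settings, running $n$ common seeds at each of $m$ points, with $m$ and $n$ preset, requires $mn$ to be at least of order $\tau^{-2-r/2}$. This holds even if the points are chosen adaptively (Corollary 2). When $r\ge1$, combining CRN with differential sampling therefore saves a power of $1/\tau$.

The upper bounds rest on the fact that the Jensen gap of a convex sample path is nonnegative. Its mean is small near an optimum, so it is small for most seeds. Fine-scale corrections can therefore be estimated from few seeds. For Lipschitz paths, most corrections can also be recognized as negligible without being evaluated. The exponent in (ii) comes from a geometric estimate, Lemma 4, which says that the near-optimal region behaves like a hypersurface for this purpose, even when it has full volume.

Several ingredients have precedents. For one convex objective, the exponent $2$ is known with and without CRN [Duchi et al., 2015, Agarwal et al., 2013]. Ha et al. [2024] quantify the benefit of CRN in local single-objective search, and Loginov et al. [2026] and Zheng et al. [2026] give recent minimax results for other single-objective problems. Fliege and Xu [2011] analyze multi-objective sample average approximation in terms of the number of seeds, whereas we count evaluations. Powers of $\tau^{-1/2}$ in convex approximation go back to Dudley [1974]; see Ararat et al. [2024] for deterministic vector optimization. Ward [1989] shows that subproblems with at most $q$ convex objectives determine an efficient set, and Theorem 1 is a version of his principle for inexact solutions. Our estimators build on multilevel Monte Carlo [Heinrich and Sindambiwe, 1999, Giles, 2008] and hierarchical surpluses [Bungartz and Griebel, 2004]. To our knowledge, the rates in (i) and (ii) are new for $r\ge1$.

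Section 2 defines the problem, and Section 3 reduces it to a family of scalar problems. Section 4 states the assumptions. Section 5 bounds the cost of estimation, and Section 6 assembles the algorithm. Section 7 proves the lower bounds, and Section 8 concludes.

## 2 Problem context

We consider
$$\text{minimize}\quad f(x)=\big(\mathrm E[F_1(x,\xi)],\dots,\mathrm E[F_d(x,\xi)]\big)\quad\text{s.t.}\quad x\in\mathcal X\subset\mathbb R^q. \tag{M}$$
Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$, which we call *seeds*. In one *replication*, an algorithm chooses $x\in\mathcal X$ and an index $i$, and observes only the vector $F(x,\xi_i)$. Its choices may be randomized and may depend on earlier observations. Reusing an index amounts to using CRN. After at most $b$ replications, the algorithm returns a nonempty finite set $\mathcal S\subseteq\mathcal X$, whose points need not have been simulated. We count only replications, not arithmetic.

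For nonempty compact $\mathcal S\subseteq\mathcal X$, the optimality gap is $G(\mathcal S)=\max\{G^{\rm FE}(\mathcal S),G^{\rm FI}(\mathcal S)\}$, where
$$G^{\rm FE}(\mathcal S)=\max_{x\in\mathcal X}\min_{s\in\mathcal S}\max_k\,[f_k(s)-f_k(x)],\qquad G^{\rm FI}(\mathcal S)=\max_{x\in\mathcal X}\max_{s\in\mathcal S}\min_k\,[f_k(s)-f_k(x)].$$
The false exclusion error $G^{\rm FE}$ is small if every feasible point is nearly matched on all objectives by a returned point. The false inclusion error $G^{\rm FI}$ is small if no returned point can be much improved on all objectives.

This is the indicator of Ondes and Hunter [2025, eq. (3)] under the infinity norm. Indeed, the distance from $y$ to a closed upper image is the least $t\ge0$ for which $y+t1_d$ belongs to it. Hence their first distance is $G^{\rm FE}$. Their second is the maximum of $G^{\rm FI}$ and a discretization error, and the latter is at most $G^{\rm FE}$.

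An algorithm is *$(\tau,\alpha)$-correct* on a class of problems if $\mathrm P\{G(\mathcal S)>\tau\}\le\alpha$ for every problem in the class. Throughout, $\alpha\in(0,1/4]$ and $\tau$ is sufficiently small.

### 2.1 Notation and terminology

We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for its closed unit ball. A convex body is a compact convex set with nonempty interior. The symbols $\lesssim$, $\asymp$, $O(\cdot)$, $c$, and $C$ involve positive constants that depend only on $q$, $d$, $\mathcal X$, and the Lipschitz constant $\ell$. The symbol $\lessapprox$ also hides a fixed power of $\ln(1/\tau)$.

Let $\Delta$ be the probability simplex in $\mathbb R^d$, and let $\Delta_I$ be its face with vertex set $I\subseteq\{1,\dots,d\}$. Let $\Sigma$ be the union of the faces with at most $r+1=\min\{q,d\}$ vertices. For compact $\mathcal K\subset\mathbb R^q$, the set $\operatorname{fill}\mathcal K$ is the union of $\mathcal K$ and the bounded components of its complement. It is compact and lies in the convex hull of $\mathcal K$.

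## 3 A certificate for the optimality gap

Theorem 1 shows that it suffices to solve an $r$-parameter family of problems, interpolate the solutions, and fill in the holes. Its hypothesis concerns only false inclusion. Control of false exclusion then follows from a homological form of the argument of Knaster, Kuratowski, and Mazurkiewicz [1929].

**Theorem 1.** *Let $f_1,\dots,f_d$ be continuous and convex on a convex body $\mathcal X$, and let $\varphi\colon\Sigma\to\mathcal X$ be continuous and piecewise affine. Suppose that for all $\lambda\in\Sigma$ and $x\in\mathcal X$, there is an index $k$ with $\lambda_k>0$ and $f_k(\varphi(\lambda))\le f_k(x)+\tau$. Then $\mathcal S=\operatorname{fill}\varphi(\Sigma)$ satisfies $G(\mathcal S)\le\tau$.*

*Proof.* Fix $x\in\mathcal X$. Let $\mathcal K_k=\{y\in\mathcal X: f_k(y)\le f_k(x)+\tau\}$ and $\mathcal S_I=\operatorname{fill}\varphi(\Sigma\cap\Delta_I)$. The sets $\mathcal S_I$ increase with $I$, and we claim that
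$$\mathcal S_I\subseteq\bigcup_{k\in I}\mathcal K_k. \tag{1}$$
Otherwise, some $s\in\mathcal S_I$ has $f_k(s)>f_k(x)+\tau$ for all $k\in I$. The ray that starts at $s$ and points away from $x$ meets $\varphi(\Sigma\cap\Delta_I)$. By convexity, the same inequalities hold at the meeting point, contrary to the hypothesis. Taking $I=\{1,\dots,d\}$ in (1) gives $G^{\rm FI}(\mathcal S)\le\tau$, and also settles the case $d=1$.

It remains to show that $\mathcal S$ meets $\bigcap_k\mathcal K_k$. We use singular homology modulo two. Each $\mathcal S_I$ is a compact polyhedron whose complement in the sphere $\mathbb R^q\cup\{\infty\}$ is connected. By Alexander duality [Munkres, 1984], its reduced homology vanishes in all degrees at least $q-1$.

We can therefore choose $(|I|-1)$-chains $c_I$ in $\mathcal S_I$ with $\partial c_I=\sum_{k\in I}c_{I\setminus\{k\}}$ for $|I|\ge2$. For $|I|\le r+1$, take the singular simplex $\varphi|_{\Delta_I}$. For larger $I$, the required boundary is a reduced cycle of degree $|I|-2\ge q-1$ in $\mathcal S_I$, so it bounds there.

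Suppose that $\mathcal S$ misses $\bigcap_k\mathcal K_k$. For small $\epsilon>0$, no point of $\mathcal S$ is within $\epsilon$ of every $\mathcal K_k$. Normalizing the vector with entries $(\epsilon-\operatorname{dist}(y,\mathcal K_k))_+$ then defines a continuous map $\rho\colon\mathcal S\to\partial\Delta$. By (1),
$$\rho(\mathcal S_I)\subseteq\mathcal O_I:=\Big\{\lambda\in\partial\Delta:\sum_{k\in I}\lambda_k>0\Big\}.$$
For nonempty proper $I$, the set $\mathcal O_I$ deformation retracts onto $\Delta_I$, so it is acyclic. Two augmentation-preserving chain maps with a common acyclic carrier are chain homotopic [Munkres, 1984]. Apply this fact to $I\mapsto\rho_\#c_I$ and $I\mapsto\Delta_I$. It follows that the fundamental cycle of the sphere $\partial\Delta$ is homologous in $\partial\Delta$ to the boundary $\partial\rho_\#c_{\{1,\dots,d\}}$, which is impossible. □

## 4 Assumptions for analysis

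### 4.1 The feasible set and the sample paths

**Assumption 1.** *The set $\mathcal X$ is a known convex body, and each $f_k$ is $\ell$-Lipschitz.*

**Assumption 2.** *Almost surely, each $F_k(\cdot,\xi)$ is continuous and convex on $\mathcal X$, with values in $[1,2]$.*

Any known bounded range can be mapped to $[1,2]$. Assumptions 1 and 2 are in force from now on. We invoke the next one only where stated.

**Assumption 3.** *Almost surely, each $F_k(\cdot,\xi)$ is $\ell$-Lipschitz.*

To treat the two settings together, let $\kappa=r/(q-1)$ if Assumption 3 is imposed and $q\ge2$, and let $\kappa=0$ otherwise. In both cases, $0\le\kappa\le1$.

### 4.2 Consequences for the scalarized problems

For a nonnegative weight vector $\lambda$, define
$$\psi_\lambda=\sum_k\lambda_kf_k^2,\qquad \Gamma_\lambda=\psi_\lambda-\min_{\mathcal X}\psi_\lambda,\qquad \mathcal M_\lambda(h)=\{x\in\mathcal X:\Gamma_\lambda(x)\le h\}.$$
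The function $\psi_\lambda$ is convex. Let $x_\lambda$ be one of its minimizers.

We group the weights into *boxes*. A box is specified by a set $I$ of $r+1$ objectives, an index $k_0\in I$, and powers of two $\omega_k\in[\tau,1]$ for $k\in I$, with $\omega_{k_0}=1$. It is the $r$-dimensional set
$$\mathcal W=\{\lambda:\ \lambda_{k_0}=1,\ \ \omega_k\le\lambda_k\le2\omega_k\text{ for }k\in I,\ \ \lambda_k=0\text{ for }k\notin I\}.$$
There are $O(\ln^r(1/\tau))$ boxes. Every $\lambda\in\Sigma$, after division by its largest coordinate, is within $O(\tau)$ of a box. In the rest of this section and in Section 5, we fix a box and let $k$ range over $I$.

**Lemma 1.** *Let $\lambda,\lambda'\in\mathcal W$ and $y\in\mathcal X$, and put $e_k=f_k(y)-f_k(x_\lambda)$.*

1. *$\Gamma_\lambda(y)=2\sum_k\lambda_kf_k(x_\lambda)e_k+\sum_k\lambda_ke_k^2$, and both sums are nonnegative.*
2. *If $|\lambda_k'-\lambda_k|\le s\omega_k$ for all $k$, then $\Gamma_{\lambda'}\le2\Gamma_\lambda+8(r+1)s^2$.*
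3. *$\operatorname{vol}\mathcal M_\lambda(Kh)\le K^q\operatorname{vol}\mathcal M_\lambda(h)$ for $K\ge1$.*

*Proof.* The identity in Part 1 is an expansion of squares. For $t\in(0,1]$, convexity and positivity give
$$0\le\Gamma_\lambda(x_\lambda+t(y-x_\lambda))\le2t\sum_k\lambda_kf_k(x_\lambda)e_k+t^2\sum_k\lambda_ke_k^2.$$
Divide by $t$ and let $t\to0$.

For Part 2, the quantity $\psi_{\lambda'}(y)-\psi_{\lambda'}(x_\lambda)$ differs from $\Gamma_\lambda(y)$ by at most
$$4s\sum_k\omega_k|e_k|\le4s\sqrt{(r+1)\Gamma_\lambda(y)}\le\Gamma_\lambda(y)+4(r+1)s^2.$$
Use the resulting upper bound at $y$ and the resulting lower bound at $x_{\lambda'}$.

Part 3 follows by contracting $\mathcal M_\lambda(Kh)$ toward $x_\lambda$ by the factor $1/K$. □

## 5 Upper bounds on the cost of estimation

### 5.1 Interpolation errors of sample paths

Let $v_0,\dots,v_q\in\mathcal X$ be the vertices of a simplex, and let $y\in\mathcal X$ have barycentric coordinates $\beta_0,\dots,\beta_q$, which may be negative. The *surplus* of objective $k$ at $y$ is the random variable
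$$D=\omega_k\Big(F_k(y,\xi)-\sum_i\beta_iF_k(v_i,\xi)\Big).$$
We call the surplus *$H$-admissible* if $\max_i|\beta_i|\lesssim1$ and $y,v_0,\dots,v_q\in\mathcal M_\lambda(H)$ for some $\lambda\in\mathcal W$.

**Lemma 2.** *An $H$-admissible surplus satisfies $|D|\lesssim1$ and $\mathrm E|D|\lesssim H$.*

*Proof.* The first bound is immediate. Choose a constant $t\in(0,1)$ so small that all the numbers $\beta_i'=t\beta_i+(1-t)/(q+1)$ are nonnegative. Then
$$x:=ty+\frac{1-t}{q+1}\sum_iv_i=\sum_i\beta_i'v_i$$
expresses one point as a convex combination in two ways. For a convex combination $x=\sum_jp_jy_j$, the Jensen gap $J=\sum_jp_jF_k(y_j,\xi)-F_k(x,\xi)$ is nonnegative. The variable $tD/\omega_k$ is the difference of the two Jensen gaps above.

Since $f_k\ge1$, each of them satisfies
$$2\,\mathrm EJ\le\Big(\sum_jp_jf_k(y_j)\Big)^2-f_k(x)^2\le\sum_jp_jf_k(y_j)^2-f_k(x)^2.$$
Multiplying by $\lambda_k$ and adding the nonnegative terms for the other objectives gives $2\omega_k\mathrm EJ\le\sum_jp_j\Gamma_\lambda(y_j)-\Gamma_\lambda(x)\le H$. Hence $\mathrm E|D|\le H/t$. □

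### 5.2 The geometry of the near-optimal region

This subsection and the next use Assumption 3.

We first extend the sample paths to $\mathbb R^q$ by a gauge construction like that of Fokkema et al. [2024]. Place the origin in the interior of $\mathcal X$. The function $tF_k(x/t,\xi)+C(t-1)$ is jointly convex and Lipschitz on $\{(x,t):t\ge1,\ x\in t\mathcal X\}$. For large $C$, it is nondecreasing in $t$. Its value at the smallest allowed $t$ is therefore a convex, $O(1)$-Lipschitz function of $x\in\mathbb R^q$. This extension costs one replication to evaluate. It is at least $F_k(x/t,\xi)$, so nonnegative combinations of the extended means have the same minimum over $\mathbb R^q$ as over $\mathcal X$. We keep the notation $F_k$ and $f_k$ for the extensions.

Put $g_k=\omega_kf_k$, $\Phi=\sum_kg_k$, and $\Psi=\sum_k\omega_kF_k(\cdot,\xi)$. Define
$$\mathcal A_a(x)=\{z\in\mathbb B:\ \Phi(x+z)+\Phi(x-z)-2\Phi(x)\le a\},$$
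and define the random set $\mathcal A^\xi_a(x)$ in the same way from $\Psi$. These symmetric convex bodies are analogues of the regions of Macbeath [1952]; see also Bárány and Larman [1988].

Convexity gives $\mathcal A_{Ka}(x)\subseteq K\mathcal A_a(x)$ for $K\ge1$. On $x+\mathcal A_a(x)$, the function $\Phi$ exceeds any supporting affine function at $x$ by at most $a$. Consequently, second differences of $\Phi$ within this set are at most $2a$. The same statements hold for $\Psi$ and $\mathcal A_a^\xi$.

**Lemma 3.** *For all $x\in\mathbb R^q$ and $a,\delta>0$:*

1. *If $y\in x+\frac12\mathcal A_a(x)$, then $\frac14\mathcal A_a(x)\subseteq\mathcal A_a(y)\subseteq4\mathcal A_a(x)$.*
2. *$\mathrm P\{q^{-1}\mathcal A_a(x)\not\subseteq\mathcal A^\xi_\delta(x)\}\le qa/\delta$.*

*Proof.* For Part 1, if $z\in\frac12\mathcal A_a(x)$, then $y\pm z\in x+\mathcal A_a(x)$. Thus $z\in\mathcal A_{2a}(y)\subseteq2\mathcal A_a(y)$.

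Conversely, let $z\in\mathcal A_a(y)$ and $y'=x-2(y-x)$. Let $R\ge0$ be $\Phi$ minus a supporting affine function at $x$. Then $R(y)\le a/2$ and $R(y')\le a$. Since $x\pm\frac23z=\frac23(y\pm z)+\frac13y'$,
$$R(x+\tfrac23z)+R(x-\tfrac23z)\le\tfrac23(a+2R(y))+\tfrac23R(y')\le2a.$$
Hence $z\in3\mathcal A_a(x)$.

For Part 2, choose $z_1,\dots,z_q\in\mathcal A_a(x)$ with maximal determinant. By Cramer's rule, $q^{-1}\mathcal A_a(x)\subseteq\operatorname{conv}\{\pm z_i\}$. The second difference of $\Psi$ along each $z_i$ is nonnegative with mean at most $a$. Apply Markov's inequality and a union bound. □

Define the near-optimal region
$$\mathcal V_a=\Big\{x\in\mathcal X+\mathbb B:\ \mu\cdot g(x)\le\min_{\mathbb R^q}\mu\cdot g+a\ \text{ for some }\mu\in[1,4]^I\Big\}.$$
Lemma 1 Part 1, with $\mu_k=\lambda_kf_k(x_\lambda)/\omega_k$, shows that $\mathcal M_\lambda(a)\subseteq\mathcal V_a$ for all $\lambda\in\mathcal W$.

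The integral in the next lemma counts the pieces of $\mathcal V_a$ on which $\Phi$ is affine to within $a$. Over all of $\mathcal X$, the count can have order $a^{-q/2}$. The lemma saves one dimension, and this is where we use $r+1\le q$.

**Lemma 4.** *For $0<a\le6$,*
$$\int_{\mathcal V_a}\frac{dx}{\operatorname{vol}\mathcal A_a(x)}\lesssim a^{-(q-1)/2}\ln(12/a).$$

*Proof.* Let $\mathcal Y=\mathcal X+2\mathbb B$ and $\phi(y)=(g(y),-y)\in\mathbb R^{r+1+q}$. We assign to each $x\in\mathcal V_a$ a vector $\theta_x$, with $|\theta_x|\lesssim1$, such that
$$\theta_x\cdot(\phi(y)-\phi(x))\ge-Ca\quad\text{for all }y\in\mathcal Y, \tag{2}$$
$$\operatorname{vol}\{y\in\mathcal Y:\theta_x\cdot(\phi(y)-\phi(x))\le Ka\}\lesssim K^q\operatorname{vol}\mathcal A_a(x)\quad\text{for all }K\ge1. \tag{3}$$
We also arrange that all the vectors $\theta_x$ lie in $O(\ln(12/a))$ axis-parallel affine subspaces of dimension at most $q-1$.

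*Step 1: a section centered at $x$.* Let $\mu^0$ witness $x\in\mathcal V_a$, and let $x^0$ minimize $\mu^0\cdot g$. Choose subgradients $\zeta_k\in\partial g_k(x^0)$ with $\sum_k\mu_k^0\zeta_k=0$. Put
$$R_k(y)=g_k(y)-g_k(x^0)-\zeta_k\cdot(y-x^0)\ge0,\qquad R=\sum_kR_k.$$
Then $R(x)\le a$, and $R$ has the same second differences as $\Phi$.

We use a centered section, as in Caffarelli [1996]. The function $w\mapsto\int_{\mathcal Y}(2a+w\cdot(y-x)-R(y))_+\,dy$ is differentiable and coercive. At a minimizer $w$, its vanishing gradient says that $x$ is the centroid of the convex body
$$\mathcal C=\{y\in\mathcal Y:T(y)\le2a\},\qquad\text{where }T(y)=R(y)-w\cdot(y-x).$$
By Minkowski's centroid inequality [Schneider, 2014], $y\in\mathcal C$ implies $x\pm(y-x)/q\in\mathcal C$. Adding the inequalities $T\le2a$ at these two points bounds the second difference of $R$ by $4a$. Since $\mathcal Y$ is bounded, it follows that $\mathcal C\subseteq x+C\mathcal A_a(x)$.

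The inequality at $x-(y-x)/q$ alone gives $w\cdot(y-x)\le2qa$ for $y\in\mathcal C$. Hence $T\ge-2qa$ on $\mathcal Y$. Also $|w|\lesssim1$, because if $|w|$ exceeds the Lipschitz constant of $R$, then $x+w/|w|\in\mathcal C$ and so $|w|\le2qa$. Finally, $T(x)\le a$ and convexity give $\{y\in\mathcal Y:T(y)\le Ka\}\subseteq x+K(\mathcal C-x)$ for $K\ge1$.

*Step 2: a family of suitable vectors.* For $(\mu,t)\in\mathbb R^{r+2}$, define
$$W(\mu,t)=\sum_k\mu_k\zeta_k+tw,\qquad\theta(\mu,t)=(\mu,W(\mu,t)).$$
Up to an additive constant, $\theta(\mu,t)\cdot\phi(y)$ equals $\sum_k\mu_kR_k(y)-tw\cdot(y-x)$. If $\mu\in[\frac12,5]^I$ and $t\in[\frac18,\frac38]$, the latter function is at least $tT(y)$ everywhere and lies in $[0,5a]$ at $x$. By Step 1, every such $\theta(\mu,t)$ satisfies (2) and (3).

*Step 3: rounding.* Let $\mu^1$ minimize $\|W(\mu,\frac14)\|_\infty$ over $\|\mu-\mu^0\|_\infty\le\frac14$, and let $\sigma\lesssim1$ be the minimum.

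If $\sigma\le a$, take $\theta_x=(\mu^1,0)/\mu^1_{k_0}$. Dropping $W$ changes the function in Step 2 by $O(a)$ on $\mathcal Y$, so (2) and (3) persist. All such vectors lie in one axis-parallel affine subspace of dimension $r\le q-1$.

If $\sigma>a$, choose a power of two $\sigma'\in(\sigma/8,\sigma/4]$. Let $\mathcal Q$ be a closed cell of the grid $\frac18\mathbb Z^{r+1}\times\sigma'\mathbb Z^q$ that contains $\theta(\mu^1,\frac14)$. Consider the polyhedron $\Pi=\{(\mu,t):\theta(\mu,t)\in\mathcal Q\}$, on which $\|\mu-\mu^1\|_\infty\le\frac18$.

Suppose that $\Pi$ contains a point $(\mu,t)$ with $t=\frac14\pm\frac18$. Then $\mu^2=\mu^0\pm2(\mu-\mu^1)$ is within $\frac14$ of $\mu^0$. Because $W(\mu^0,0)=0$,
$$\|W(\mu^2,\tfrac14)\|_\infty=2\|W(\mu,t)-W(\mu^1,\tfrac14)\|_\infty\le2\sigma'<\sigma,$$
which contradicts the choice of $\mu^1$.

By convexity, $\Pi$ is therefore a polytope inside the range allowed in Step 2. Let $\theta_x$ be the image of one of its vertices. At least $r+2$ coordinates of $\theta_x$ take grid values, which leaves at most $q-1$ free coordinates. Since $\|W\|_\infty\le9\sigma'$ on $\Pi$, there are $O(1)$ choices of these grid values for each $\sigma'$. There are $O(\ln(12/a))$ choices of $\sigma'$.

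*Step 4: counting.* We adapt the device of Minty [1962] and Dudley [1974]. Group the points $x\in\mathcal V_a$ first by their affine subspace, whose set of free coordinates we denote by $J$. Then group them by the cube of a grid of side $\sqrt a$ that contains $(\theta_x-\phi(x))_J$. There are $O(a^{-(q-1)/2}\ln(12/a))$ groups.

If $x$ and $y$ are in the same group, then $\theta_x-\theta_y$ is supported on $J$, and
$$(\theta_x-\theta_y)\cdot(\phi(y)-\phi(x))\le\tfrac14\big|(\theta_x-\theta_y+\phi(y)-\phi(x))_J\big|^2\lesssim a.$$
Together with (2) for $\theta_y$, this yields $\theta_x\cdot(\phi(y)-\phi(x))\lesssim a$. By (3), the outer measure of the group is $O(\operatorname{vol}\mathcal A_a(x))$ for every one of its members $x$. Hence each group contributes $O(1)$ to the integral. □

### 5.3 Approximating one sample path at many points

Algorithm 1 approximates a sample path on a finite set without visiting every point. It requires no knowledge of $f$.

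> **Algorithm 1:** Approximate evaluation of one sample path
>
> **Input:** a finite set $\mathcal T\subset\mathcal X$, a seed $\xi$, and a tolerance $\delta\in(0,1]$.
>
> While some $y\in\mathcal T$ has no assigned value, call $y$ a *center* and do the following.
>
> 1. Let $z_1,\dots,z_q\in\mathcal A_\delta^\xi(y)$ be the coordinate vectors scaled by $c\delta$.
> 2. While there is $\nu\in q^{-1}\mathbb Z^q$ with $2\le\|\nu\|_\infty\le3$ and $z=\sum_j\nu_jz_j\in\mathcal A_\delta^\xi(y)$, replace by $z$ one vector $z_i$ for which $|\nu_i|\ge2$.
> 3. To each unassigned point $y+\sum_it_iz_i\in\mathcal T$ with $\|t\|_1\le1$, assign the value $F(y,\xi)+\frac12\sum_it_i[F(y+z_i,\xi)-F(y-z_i,\xi)]$.

**Lemma 5.** *Let Assumption 3 hold. Algorithm 1 approximates every $\omega_kF_k(\cdot,\xi)$ on $\mathcal T$ to within $2\delta$. If $\mathcal T\subseteq\mathcal V_{a_0}$ is a fixed set of $m$ points and $a_0,\delta\gtrsim\tau^2$, then its expected number of replications is*
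$$\lessapprox\big(1+ma_0+a_0^{(3-q)/2}\big)/\delta.$$

*Proof.* The second differences of $\omega_kF_k$ are at most those of $\Psi$. Thus $\omega_kF_k$ exceeds a supporting affine function at $y$ by at most $\delta$ on $y+\operatorname{conv}\{\pm z_i\}$. Step 3 reproduces affine functions exactly, so its error is at most $2\delta$.

Each replacement in Step 2 at least doubles $|\det(z_1,\dots,z_q)|$, which never exceeds one. Each center therefore costs $O(\ln(2/\delta))$ replications.

At the end of Step 2, the set $\mathcal A_\delta^\xi(y)$ contains no point $\sum_it_iz_i$ with $\|t\|_\infty=5$. Otherwise, the lattice point $\nu$ nearest to $t/2$ would satisfy $\|2\nu-t\|_1\le1$, and by convexity it would pass the test. Hence $\mathcal A_\delta^\xi(y)\subseteq5q\operatorname{conv}\{\pm z_i\}$, and every later center $y'$ satisfies
$$y'-y\notin(5q)^{-1}\mathcal A_\delta^\xi(y). \tag{4}$$

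It remains to count the centers. There are at most $m$, so the claim is trivial if $a_0>1$. Otherwise, increase $a_0$ to a power of two, and put $\eta=1/(100q)$. Define the *level* of a center $y$ as the largest power of two $a\in[a_0,1]$ such that $\eta\mathcal A_a(y)\subseteq\mathcal A_\delta^\xi(y)$. By Lemma 3 Part 2, applied to each point of $\mathcal T$, the expected number of centers without a level is at most $qma_0/\delta$.

For the centers of level $a$, the sets $\mathcal N_y=y+\eta^2\mathcal A_a(y)$ are disjoint. Indeed, if $\mathcal N_y$ meets $\mathcal N_{y'}$ for a later center $y'$, then Lemma 3 Part 1 gives $\mathcal A_a(y')\subseteq16\mathcal A_a(y)$. Thus $y'-y\in17\eta\mathcal A_\delta^\xi(y)$, contrary to (4).

Every $x\in\mathcal N_y$ has three properties. First, $\operatorname{vol}\mathcal A_a(x)\asymp\operatorname{vol}\mathcal N_y$. Second, $x\in\mathcal V_{6a}$. To see this, let $\mu$ witness $y\in\mathcal V_{a_0}$. The nonnegative suboptimalities of $\mu\cdot g$ at $x$ and $2y-x$ sum to at most $2a_0+4a$.

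Third, if $a<1$, then the event
$$\mathcal E_x=\{q^{-1}\mathcal A_a(x)\not\subseteq\mathcal A_{\delta/2}^\xi(x)\}$$
occurs. If it did not, every $z\in\eta\mathcal A_{2a}(y)$ would satisfy
$$y\pm z-x\in3\eta\mathcal A_a(y)\subseteq12\eta\mathcal A_a(x)\subseteq\mathcal A_{\delta/2}^\xi(x).$$
Then $z\in\mathcal A_\delta^\xi(y)$, and the level of $y$ would be at least $2a$.

By Lemmas 3 and 4, the expected number of centers of level $a<1$ is therefore at most
$$C\int_{\mathcal V_{6a}}\frac{\mathrm P(\mathcal E_x)}{\operatorname{vol}\mathcal A_a(x)}\,dx\lessapprox\frac a\delta\,a^{-(q-1)/2},$$
where we used $\mathcal A_{6a}(x)\subseteq6\mathcal A_a(x)$. The same integral without the probability shows that there are $O(1)$ centers of level one. Summing over the levels completes the proof. □

### 5.4 Probabilistic bound for the surpluses

We now combine the cost bound in Lemma 5 with the moment bound in Lemma 2. The result covers both settings through the parameter $\kappa$.

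**Proposition 1.** *Let $\tau\lesssim h\lesssim H\lesssim1$, $\tau^2\lesssim\varepsilon\le H$, and $\alpha'\in(0,1/4]$. Put*
$$\mathsf K=1+h^{-r/2}(H+h^\kappa).$$
*The means of any $O(h^{-r/2})$ given $H$-admissible surpluses can be estimated simultaneously to within $\varepsilon$, with probability at least $1-\alpha'$, using a deterministic budget $\lessapprox\mathsf KH\varepsilon^{-2}\ln(1/\alpha')$.*

*Proof.* For one seed and $\varepsilon\lesssim\delta\lesssim1$, all the surpluses can be approximated to within $\delta$ at expected cost $\lessapprox\mathsf K/\delta$. If $\kappa=0$, evaluate them exactly. Otherwise, apply Lemma 5 with tolerance $c\delta$ and $a_0=\max\{H,h^\kappa\}$, noting that
$$a_0^{(3-q)/2}\lesssim1+h^{\kappa(3-q)/2}=1+h^{\kappa-r/2}.$$

Let $\delta_0\asymp1$ be a bound on $H$ and on all the variables $|D|$, and put $\delta_i=2^{-i}\delta_0$. Let $D_i$ be the approximation of $D$ to within $\delta_i$. Define $Y_0=0$ and $Y_i=D_i\,\mathbb I\{|D_i|>2\delta_i\}$ for $i\ge1$. Considering the two values of the indicator gives
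$$|Y_i-D|\le\min\{3\delta_i,|D|\}.$$
Consequently, $|Y_i-Y_{i-1}|\le9\delta_i$, and Lemma 2 yields
$$\mathrm E(Y_i-Y_{i-1})^2\le18\delta_i\,\mathrm E|D|\lesssim\delta_iH.$$

Let $L$ be the first index with $\delta_L\le\varepsilon/6$, so that $|\mathrm EY_L-\mathrm ED|\le\varepsilon/2$. For each $1\le i\le L$, estimate $\mathrm E[Y_i-Y_{i-1}]$ by an average over $n_i$ fresh seeds shared by all the surpluses. Apply Bernstein's inequality for bounded variables [Vershynin, 2018] and a union bound. Since $\varepsilon\le H$ and $\delta_iH\gtrsim\varepsilon^2$, some $n_i\lessapprox\delta_iH/\varepsilon^2$ makes all these errors at most $\varepsilon/(2L)$ with probability at least $7/8$. Summing the averages then estimates $\mathrm ED$ to within $\varepsilon$.

The expected cost is $\lessapprox\sum_in_i\mathsf K/\delta_i\lessapprox\mathsf KH/\varepsilon^2$. Abort if the cost exceeds eight times this bound. The procedure still succeeds with probability at least $3/4$. Finally, take coordinatewise medians of $O(\ln(1/\alpha'))$ independent runs. □

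## 6 Balancing sampled points with common seeds

Algorithm 2 refines the weights and the decision space together. Its coarse levels use few points and many seeds, and its fine levels use many points and few seeds.

For a box $\mathcal W$, let $\Lambda_j$ contain the weights whose ratios $\lambda_k/\omega_k$ are multiples of $2^{-j}$. The level-$j$ *ancestor* of $\lambda\in\mathcal W$ is obtained by rounding these ratios down. The *parent* of $\lambda\in\Lambda_j$ is its level-$(j-1)$ ancestor.

Put $h_j=6(r+1)4^{-j}$. Then $|\Lambda_j|\lesssim h_j^{-r/2}$ and $\mathcal M_\lambda(h_0)=\mathcal X$. If $\lambda'$ is the level-$i$ ancestor of $\lambda$, then Lemma 1 Part 2 gives
$$\Gamma_{\lambda'}\le2\Gamma_\lambda+2h_i\quad\text{and}\quad\Gamma_\lambda\le2\Gamma_{\lambda'}+2h_i. \tag{5}$$
Let $j^*$ be the last index with $h_{j^*}\ge\tau$, and let $\varepsilon=c\tau/\ln(1/\tau)$ for a small constant $c$.

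> **Algorithm 2:** Solving all the scalar problems in a box
>
> 1. For every $\lambda\in\Lambda_0$, let $\mathcal B_{0,\lambda}$ be a simplex of maximal volume in $\mathcal X$. Estimate $f$ at its vertices to within $\varepsilon$.
> 2. For $j=1,\dots,j^*$, perform the following simultaneously for all $\lambda\in\Lambda_j$.
>    - (a) Take as *candidates* the feasible points whose barycentric coordinates in the parent's simplex belong to a fixed finite grid.
>    - (b) For $H=h_0,h_0/2,\dots,2h_j$, estimate $\psi_\lambda$ at the remaining candidates to within $H/16$. Delete those whose estimates exceed the smallest estimate by more than $H/4$.
>    - (c) Let $\mathcal B_{j,\lambda}$ be a simplex of maximal volume spanned by remaining candidates. Estimate the mean surpluses at its vertices, relative to the parent's simplex, to within $\varepsilon$.
> 3. For each $\lambda\in\mathcal W$, return a vertex of the simplex of its level-$j^*$ ancestor.

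**Theorem 2.** *Let Assumptions 1 and 2 hold. Let $\kappa=0$, or let $\kappa=r/(q-1)$ if Assumption 3 also holds and $q\ge2$. There is a $(\tau,\alpha)$-correct algorithm with budget*
$$b\lessapprox\tau^{-\max\{2,\ 1+r/2-\kappa\}}\ln(1/\alpha).$$

*Proof.* Run Algorithm 2 for every box. Each round of Step 2(b), and each Step 2(c), uses one application of Proposition 1 with fresh seeds for all of $\Lambda_j$. Step 1 uses sample means. The number of estimation calls is polylogarithmic, and we divide the failure probability $\alpha$ equally among them.

We show below that the hypotheses of each call hold whenever all earlier calls have succeeded. It follows that all calls succeed with probability at least $1-\alpha$. If a step cannot be carried out, the algorithm stops and returns any feasible point.

*The invariant.* With $c_0=\frac12(8(q+2))^{-q}$, we prove by induction that
$$\mathcal B_{j,\lambda}\subseteq\mathcal M_\lambda(h_j),\qquad\operatorname{vol}\mathcal B_{j,\lambda}\ge c_0\operatorname{vol}\mathcal M_\lambda(h_j). \tag{6}$$
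By Cramer's rule, if a simplex occupies a fraction $c'$ of a convex body, then all points of the body have barycentric coordinates bounded by $1/c'$ in absolute value. For a simplex of maximal volume the bound is one, so such a simplex occupies a fraction at least $(q+2)^{-q}$. This proves (6) for $j=0$.

*Recovering objective values.* Suppose that (6) holds through level $j$, and let $y$ be a vertex of $\mathcal B_{j,\lambda}$. Let $P_i$ denote affine interpolation on the simplex of the level-$i$ ancestor $\lambda^i$. By (5), $y\in\mathcal M_{\lambda^i}(4h_i)$. By (6) and Lemma 1 Part 3, its barycentric coordinates in that simplex are bounded by $4^q/c_0$. In the identity
$$f(y)=P_0f(y)+\sum_{i=1}^jP_i(f-P_{i-1}f)(y),$$
the $k$th coordinate of each term, multiplied by $\omega_k$, is a bounded combination of quantities already estimated to within $\varepsilon$. Thus $\omega_kf_k(y)$ is known to within $C(j+1)\varepsilon$. By the choice of $\varepsilon$, this is an arbitrarily small constant multiple of $\tau$.

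*Choosing the candidates.* Suppose that (6) holds through level $j-1$, and let $\lambda\in\Lambda_j$ have parent $\lambda'$. By (5),
$$\mathcal M_\lambda(h_j)\subseteq\mathcal M_{\lambda'}(4h_{j-1}),\qquad\mathcal B_{j-1,\lambda'}\subseteq\mathcal M_\lambda(16h_j). \tag{7}$$
In the barycentric coordinates of the parent's simplex, $\mathcal M_\lambda(h_j/4)$ therefore lies in a fixed cube and has volume bounded below by a constant.

Take a simplex of maximal volume in this set, and shrink it by one half about its centroid. Its diameter is bounded above and its volume is bounded below. Rounding its vertices to a sufficiently fine fixed grid therefore keeps them inside the unshrunk simplex and retains at least half of the shrunken volume. With this grid, there are $q+1$ candidates in $\mathcal M_\lambda(h_j/4)$ that span a volume of at least
$$\tfrac12(2(q+2))^{-q}\operatorname{vol}\mathcal M_\lambda(h_j/4)\ge c_0\operatorname{vol}\mathcal M_\lambda(h_j).$$

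*Elimination.* We claim that at the start of round $H$, the remaining candidates lie in $\mathcal M_\lambda(H)$ and include all candidates in $\mathcal M_\lambda(h_j/4)$. This is true for $H=h_0$. When it holds, (7) shows that their surpluses are $16H$-admissible. Proposition 1 with accuracy $cH$, together with the values at the parent's vertices, then estimates $\psi_\lambda$ to within $H/16$.

Since $h_j/4\le H/8$, no candidate in $\mathcal M_\lambda(h_j/4)$ is deleted. Every survivor has $\Gamma_\lambda\le H/8+H/4+H/8=H/2$. This proves the claim, and the last round gives (6) at level $j$. The surpluses in Step 2(c) are $16h_j$-admissible.

*The budget.* Write $h=h_j$, and omit logarithmic factors, including $\ln(1/\alpha)$. Step 1 costs $\tau^{-2}$. Since $\kappa\le1$ and $H\ge h$, a round of Step 2(b) costs
$$\frac{1+h^{-r/2}(H+h^\kappa)}{H}\lesssim h^{-1}+h^{-1-r/2+\kappa}.$$
Step 2(c) costs $(h+h^{1-r/2+\kappa})\tau^{-2}$. For $\tau\le h\lesssim1$, each expression is $O(\tau^{-\max\{2,\,1+r/2-\kappa\}})$.

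*The returned set.* By (5) and (6), Step 3 supplies an $O(\tau)$-minimizer of $\psi_\lambda$ for every weight in every box. Since $\Gamma_\lambda$ is homogeneous and uniformly Lipschitz in $\lambda$, we obtain one for every $\lambda\in\Sigma$.

Triangulate $\Sigma$ with mesh at most $\tau$, assign these minimizers to the vertices, and interpolate affinely to define $\varphi$. Lipschitz continuity in $\lambda$ and convexity in $x$ give $\Gamma_\lambda(\varphi(\lambda))\le C\tau$ throughout $\Sigma$.

If a feasible point improved on $\varphi(\lambda)$ by more than $C\tau$ in every objective with $\lambda_k>0$, then $f_k\ge1$ would give $\Gamma_\lambda(\varphi(\lambda))>2C\tau$. Hence Theorem 1 applies with tolerance $C\tau$. Return a finite $\tau$-net contained in $\operatorname{fill}\varphi(\Sigma)$. By Assumption 1, its gap is $O(\tau)$. Rescaling $\tau$ by a constant completes the proof. □

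## 7 Lower bounds and minimax rates

In this section, $\mathcal X$ is a Euclidean ball. Our examples have values and relevant Lipschitz constants of order one. Rescaling the ball, and multiplying and shifting the objectives by constants, makes them satisfy the assumptions and changes $\tau$ by a constant factor. Repeating an objective does not change the gap, so an example with fewer than $d$ objectives suffices.

The main examples hide a local change in a small fraction of the seeds.

**Lemma 6.** *Let problem $0$ have the deterministic sample path $F^0$. For $j=1,\dots,M$, let problem $j$ have sample path $F^j$ with probability $\pi$ and $F^0$ otherwise, where $F^j=F^0$ outside a set $\mathcal U_j$. Suppose that each point belongs to $O(1)$ of the sets $\mathcal U_j$. Suppose also that for each $j$, no set has gap at most $\tau$ in both problem $0$ and problem $j$. Then an algorithm that is $(\tau,\alpha)$-correct on these problems has budget $b\gtrsim M/\pi$. In problem $0$, the expected number of distinct points it visits is $\gtrsim M$.*

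*Proof.* Run the algorithm on problems $0$ and $j$ with the same internal randomness. The outputs differ with probability at least $1-2\alpha\ge1/2$. The runs coincide unless the run on problem $0$ visits $\mathcal U_j$ with a seed that yields $F^j$ in problem $j$.

The run on problem $0$ is independent of the seeds' outcomes. If it makes $n_j$ replications in $\mathcal U_j$, then $\pi\,\mathrm En_j\ge1/2$ and $\mathrm P\{n_j\ge1\}\ge1/2$. Sum these inequalities over $j$. □

**Theorem 3.** *Let $\mathcal X$ be a Euclidean ball. In the worst case, an algorithm that is $(\tau,\alpha)$-correct under Assumptions 1–3*

1. *uses $\gtrsim\tau^{-2}$ distinct seeds;*
2. *visits $\gtrsim\tau^{-r/2}$ distinct points;*
3. *has budget $b\gtrsim\tau^{-1-r/2+r/(q-1)}$, provided that $d\ge2$ and $q\ge2d-1$.*

*If it is $(\tau,\alpha)$-correct under Assumptions 1 and 2 alone, then it also*

4. *has budget $b\gtrsim\tau^{-1-r/2}$.*

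*Proof.* For Part 1, take $\mathcal X=\mathbb B$ and $F_k(x,\xi)=\xi x_1$, where $\xi\in\{-1,1\}$ has mean $2\tau$ or $-2\tau$. A set with gap at most $\tau$ lies in $\{x_1\le-1/2\}$ in the first case and in $\{x_1\ge1/2\}$ in the second. The Kullback–Leibler divergence per seed is $O(\tau^2)$, so Pinsker's inequality gives the claim. Part 1 implies Parts 2 and 4 when $r=0$, so assume $r\ge1$.

For Parts 2 and 4, take $\mathcal X=\mathbb B$ and $F_k^0(x)=x_k$ for $k\le r+1$. Put $\delta=2(r+1)\tau$. Choose $M\asymp\tau^{-r/2}$ nonnegative unit vectors $\mu_j$, supported on the first $r+1$ coordinates and separated by at least $2\sqrt{2\delta}$. The caps $\mathcal U_j=\{x\in\mathbb B:1+\mu_j\cdot x<\delta\}$ lie within $\sqrt{2\delta}$ of the points $-\mu_j$ and are disjoint. Define
$$F_k^j(x)=x_k+\frac4\pi\,(\delta-1-\mu_j\cdot x)_+.$$

A set with gap at most $\tau$ in problem $0$ must nearly match the point $-\mu_j$. It therefore contains a point $s$ with $1+\mu_j\cdot s\le\delta/2$. In problem $j$, the $k$th mean at $s$ is at least $s_k+2\delta$. The point $(1-\delta)s$ lies outside $\mathcal U_j$, so its $k$th mean is at most $s_k+\delta$. The false inclusion error in problem $j$ thus exceeds $\tau$, and Lemma 6 applies.

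With $\pi=1$, the sample paths are $5$-Lipschitz, which proves Part 2. With $\pi=4\delta$, they are bounded and have $5$-Lipschitz means, which proves Part 4.

For Part 3, we fold the efficient set so that the hidden changes can be much larger than $\tau$ while remaining Lipschitz. Here $r=d-1$. Write $x=(u,v)\in\mathbb R^r\times\mathbb R^{q-r}$, and take $\mathcal X=\sqrt{r+1}\,\mathbb B$. For a small constant $c_1$, put
$$N=\lfloor c_1\tau^{-1/2}\rfloor,\qquad\nu=N^{r/(q-1)},\qquad a=\nu^{-2}.$$
Lemma A.1 provides points $x_j=(u_j,v_j)$, indexed by $j\in\{0,\dots,N\}^r$, with $u_j=j/N$ and $|v_j|=1$. Every ball of radius $\sqrt a$ contains $O(1)$ of them, and
$$|x_i-x_j|^2\lesssim aN^2|u_i-u_j|^2. \tag{8}$$

With $L=2\sqrt{r+1}+1$, define the convex $L$-Lipschitz function
$$Q(x)=\min_\beta\Big\{\sum_i\beta_i|u_i|^2+L\Big|x-\sum_i\beta_ix_i\Big|\Big\},$$
where $\beta$ ranges over probability vectors. Both $|u|^2$ and $|x|^2-1$ are convex and $L$-Lipschitz on $\mathcal X$, and both equal $|u_i|^2$ at $x_i$. Hence both are at most $Q$, and $Q(x_i)=|u_i|^2$. The affine function
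$$\chi_j(x)=|x|^2-1-|x-x_j|^2+a$$
therefore exceeds $Q$ only within the ball $\mathcal U_j$ of radius $\sqrt a$ about $x_j$. Each point belongs to $O(1)$ of these balls.

For a large constant $K$, define
$$F_k^0(u,v)=Q(u,v)+Ku^{(k)}\quad(k\le r),\qquad F_{r+1}^0(u,v)=Q(u,v)-K\sum_{k\le r}u^{(k)},$$
where $u^{(k)}$ is the $k$th coordinate of $u$. Obtain $F^j$ by replacing $Q$ with $\max\{Q,\chi_j\}$. We use the $M\asymp N^r$ indices $j\in[N/4,3N/4]^r$. All sample paths are convex and $O(1)$-Lipschitz.

A set with gap at most $\tau$ in problem $0$ contains a point $s=(u,v)$ with $F_k^0(s)\le F_k^0(x_j)+\tau$ for all $k$. Averaging over $k$ gives $Q(s)\le|u_j|^2+\tau$. At least one linear term increases by $K\|u-u_j\|_\infty/r$ or more from $x_j$ to $s$. Since $Q(s)\ge|u|^2\ge|u_j|^2-2\sqrt r\,|u-u_j|$, a sufficiently large $K$ forces $|u-u_j|\le\tau$.

Let $\beta$ attain the minimum that defines $Q(s)$, and put $\bar x=(\bar u,\bar v)=\sum_i\beta_ix_i$. Then
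$$\tau\ge Q(s)-|u_j|^2=\sum_i\beta_i|u_i-u_j|^2+2u_j\cdot(\bar u-u_j)+L|s-\bar x|.$$
Because $L\ge2\sqrt r+1$, this implies $\sum_i\beta_i|u_i-u_j|^2+|s-\bar x|\lesssim\tau$. By (8) and the affinity of $\chi_j$,
$$\chi_j(s)\ge\sum_i\beta_i\big(|u_i|^2-|x_i-x_j|^2\big)+a-C\tau\ge|u_j|^2+a-C\tau-CaN^2\tau.$$
For small $c_1$, the right side is at least $|u_j|^2+a/2$. The function $Q_j=(1-\pi)Q+\pi\max\{Q,\chi_j\}$, which replaces $Q$ in the means of problem $j$, therefore satisfies
$$Q_j(s)\ge|u_j|^2+\pi a/2-C\tau. \tag{9}$$

On the other hand, $\mathcal U_j$ contains only $O(1)$ of the points $x_i$. There is thus a positive integer $t\lesssim1$ for which both $x_{j+te_1}$ and $x_{j-te_1}$ lie outside $\mathcal U_j$, where $e_1$ is the first coordinate vector. Their midpoint $x'$ has first component $u_j$, and convexity gives
$$Q_j(x')\le|u_j|^2+t^2/N^2. \tag{10}$$

Set $\pi=C_1/(aN^2)$ for a large constant $C_1$. This is at most one for small $\tau$, because $r<q-1$. The linear terms differ by $O(\tau)$ between $s$ and $x'$. By (9) and (10), the point $x'$ improves on $s$ by more than $\tau$ in every objective of problem $j$. Lemma 6 now gives
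$$b\gtrsim N^{r+2}a\asymp\tau^{-1-r/2+r/(q-1)}.\qquad\square$$

Let $b^*(\tau)$ be the least budget of a $(\tau,\alpha)$-correct algorithm, with $\alpha$ fixed. We say that the *minimax exponent* is $\gamma$ if $\tau^{-\gamma}\lesssim b^*(\tau)\lessapprox\tau^{-\gamma}$.

**Corollary 1.** *Let $\mathcal X$ be a Euclidean ball.*

1. *Under Assumptions 1 and 2, the minimax exponent is $\max\{2,(\min\{q,d\}+1)/2\}$ for all $q$ and $d$.*
2. *Under Assumptions 1–3 with $q\ge2$, it is $\max\{2,\,1+r/2-r/(q-1)\}$ whenever $q\ge2d-1$, $q\le d$, or $d\le4$.*
3. *Under Assumptions 1–3, it is $2$ if $d\le3$, if $q\le5$, or if $d=4$ and $q\le7$. For every other pair except possibly $(d,q)=(5,6)$ and $(5,7)$, we have $b^*(\tau)\gtrsim\tau^{-2-1/14}$.*

*Proof.* Theorem 2 gives all the upper bounds. The lower bound in Part 1 follows from Parts 1 and 4 of Theorem 3.

For Part 2, use Parts 1 and 3 of Theorem 3 when $q\ge2d-1$. If $q\le d$, then $r=q-1$, and Parts 1 and 2 of Theorem 3 apply. In the remaining cases with $d\le4$, the stated exponent is $2$.

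For Part 3, note that $1+r/2-r/(q-1)\le2$ is equivalent to $(r-2)(q-3)\le4$ when $q\ge2$. This holds in the three listed cases, and $q=1$ is immediate from Theorem 2. If $d\ge4$ and $q\ge8$, the four-objective example in Theorem 3 Part 3 has exponent $5/2-3/(q-1)\ge2+1/14$. If $d\ge6$ and $q\ge6$, then Theorem 3 Part 2 gives an exponent of at least $5/2$. □

**Corollary 2.** *Let $\mathcal X$ be a Euclidean ball, and fix $m$ and $n$ in advance. Suppose an algorithm runs the same $n$ seeds at each of $m$ points, which it may choose adaptively. If it is $(\tau,\alpha)$-correct under Assumptions 1–3, then $mn\gtrsim\tau^{-2-r/2}$.*

*Proof.* Multiply the bounds in Parts 1 and 2 of Theorem 3. □

Table 1 compares these results in ten variables.

**Table 1:** Exponents of $1/\tau$ in the budget for $q=10$, on a ball.

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d=5$ | $d\ge10$ |
|---|---|---|---|---|---|---|
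| Upper bound of Ondes and Hunter [2025], without convexity | 12 | 12 | 12 | 12 | 12 | 12 |
| Lower bound for preset equal allocation | 2 | 5/2 | 3 | 7/2 | 4 | 13/2 |
| Minimax, bounded convex paths | 2 | 2 | 2 | 5/2 | 3 | 11/2 |
| Minimax, Lipschitz convex paths | 2 | 2 | 2 | 13/6 | 23/9 | 9/2 |

## 8 Concluding remarks

For convex sample paths, CRN and differential sampling reinforce each other. Common seeds make fine-scale surpluses small, and unequal allocation turns this into a saving. With at most three objectives, the saving offsets the cost of returning a whole set, up to logarithmic factors.

The results have three limitations. First, for Lipschitz paths with $5\le d<q<2d-1$, our bounds leave the exponent between $(d-1)/2$ and $(d+1)/2-(d-1)/(q-1)$. Second, the lower bounds are proved on a ball, and other feasible sets may be easier. Third, the constants in the upper bounds grow at least exponentially in $q$, and their dependence on $d$ is worse than the logarithmic dependence of the simple algorithm of Ondes and Hunter [2025]. The algorithms here establish the attainable rates and are not intended for direct use in high dimension. It remains open whether three objectives can be handled at the Monte Carlo rate with a budget polynomial in $q$.

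## A Folding a grid

The following construction is a version of the grid folding of Aleliunas and Rosenberg [1982].

**Lemma A.1.** *Let $r\ge1$, $q\ge2r+1$, $N\ge1$, and $\nu=N^{r/(q-1)}$. There are unit vectors $v_j\in\mathbb R^{q-r}$, indexed by $j\in\{0,\dots,N\}^r$, such that the points $x_j=(j/N,v_j)$ satisfy $|x_i-x_j|\lesssim|i-j|/\nu$, and every ball of radius $1/\nu$ contains $O(1)$ of them.*

*Proof.* Call a map *regular* if it is $O(1)$-Lipschitz and the preimage of every unit ball is covered by $O(1)$ unit balls. Compositions and products of a bounded number of regular maps are regular.

For $A\ge\nu\ge B\ge1$, the fold
$$(s,t)\mapsto\big(\operatorname{dist}(s,2\nu\mathbb Z),\ (t+Bs/\nu)/2\big)$$
is a regular map from $[0,A]\times[0,B]$ into $[0,\nu]\times[0,AB/\nu]$. Indeed, suppose that the image is known to within $O(1)$. The second coordinate locates $s$ to within $O(\nu)$. The first then confines $s$ to $O(1)$ unit intervals, and on each of them $t$ is determined to within $O(1)$.

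Let $w=N/\nu$ and $p=q-r-1\ge r$. The cube $[0,w]^r$ embeds in the box $[0,w]^r\times[0,1]^{p-r}$, whose volume is $\nu^p$. Unless all sides of this box equal $\nu$, one is longer than $\nu$ and another is shorter. Folding this pair preserves the volume and creates a side of length $\nu$. After at most $p$ folds, we obtain a regular map $\varrho\colon[0,w]^r\to[0,\nu]^p$.

The map $s\mapsto(s/w,\operatorname{dist}(s,2w\mathbb Z))$ is regular by the same reasoning. Let $z(j)$ have coordinates $\operatorname{dist}(j_k,2w\mathbb Z)$. Fix a bi-Lipschitz embedding $\iota$ of $[0,1]^p$ into the unit sphere of $\mathbb R^{p+1}$, and set $v_j=\iota(\varrho(z(j))/\nu)$. Then $j\mapsto\nu x_j=(j/w,\nu v_j)$ is regular, which gives both claims. □
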